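\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\bm X}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}

\title{The price of effective privacy: gradient and rotational drifts\\
of discretely observed i.i.d.\ diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A drift parameter is to be estimated from $N$ independent diffusion paths, each observed at $n$ dates. Everything that an individual publishes must, taken together, protect each pair of consecutive observations at level $\alpha$. This is the effective privacy of Amorino, Gloter and Halconruy, who guarantee it by adding up local privacy budgets. We impose it directly and ask how much Fisher information it leaves. If the parameter moves the drift along a gradient field, as it always does in dimension one, the maximal information is of order $\alpha^2$. We find its exact constant, which strictly exceeds that of the best locally private mechanism. In every other case the maximal information is of order $\min(1,n\alpha^2)$, and we find the exact constant when $n\alpha^2\to0$. The rate $\sqrt N$ can therefore survive while $\alpha$ tends to zero. This gain requires memory: channels that see only two consecutive observations retain $O(\alpha^2)$ in every dimension, whereas one running sum is enough. A sequential estimator attains these rates and is asymptotically normal.
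\end{abstract}

\tableofcontents

\section{Introduction}

Local differential privacy (LDP) asks individuals to randomize their data before handing them over. For independent observations its statistical cost is well understood \cite{DJW,DR,St}. In a regular model with scalar score $S$, the largest Fisher information that an $\alpha$-LDP mechanism can retain is equivalent to
\begin{equation}\label{eq:ldp}
\tfrac14\alpha^2(\E|S|)^2\qquad\text{as }\alpha\to0,
\end{equation}
see \cite[Theorem 2]{AG}. The rate of estimation thus falls from $\sqrt N$ to $\alpha\sqrt N$. For a time series privatized date by date, the loss can be larger still \cite{IR}.

Amorino, Gloter and Halconruy \cite{AGH} considered individuals who evolve in time as independent copies of
\begin{equation}\label{eq:sde}
dX_t=b(\theta,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,T].
\end{equation}
At each date $t_j=jT/n$, an individual publishes an $\alpha_j$-LDP view of the pair $\xi_j=(X_{t_{j-1}},X_{t_j})$. Since the path is continuous, the other releases also say something about $\xi_j$. This led the authors to define the \emph{effective} privacy level, which compares the laws of \emph{all} the releases of an individual given two values of $\xi_j$. They bound it by $\sum_j\alpha_j$. When this sum is bounded, their estimator converges at best at the rate $N^{1/6}$. They point out that controlling the sum is only a sufficient condition.

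We ask what effective privacy itself costs. Among all mechanisms with effective level at most $\alpha$, how large can the Fisher information about $\theta$ be? Denote the supremum by $I^*_n(\theta,\alpha)$. Applying one $\alpha$-LDP channel to the whole record is admissible, so the benchmark to beat is \eqref{eq:ldp}. One might expect little room for improvement, because the horizon is fixed and the observations are strongly dependent.

The answer depends on whether the field $(\sigma\sigma^\top)^{-1}\partial_\theta b$ is a gradient. If it is, then
\[
I^*_n(\theta,\alpha)\sim\tfrac14\alpha^2\kappa(\theta)^2\qquad\text{as }n\to\infty,\ \alpha\to0,
\]
with an explicit constant $\kappa(\theta)>\E|S|$. This covers the scalar setting of \cite{AGH}. If the field has a nonzero curl, which is the generic situation in dimension $d\ge2$, then
\[
I^*_n(\theta,\alpha)\asymp\min(1,n\alpha^2).
\]
Privacy then costs only a constant factor until $\alpha$ falls to $n^{-1/2}$. Below this threshold the information exceeds \eqref{eq:ldp} by a factor of order $n$, and we again obtain the exact constant. We also prove that memoryless mechanisms, which include those of \cite{AGH}, cannot exceed the order $\alpha^2$, however their privacy loss is accounted for. Finally, we construct an asymptotically normal estimator with the corresponding rates.

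The dichotomy comes from time reversal. In the gradient case, It\^o's formula writes the score as a sum of functions of single positions. A release that says little about each position then says little about the score. Otherwise the score is correlated with a stochastic integral that is a martingale in both directions of time. We turn the increments of this integral into independent Gaussian variables $Y_1,\dots,Y_n$, of which only $Y_j$ carries information about $\xi_j$. The $n$ steps of one path can then be protected like $n$ independent people in the hands of a trusted curator.

Effective privacy is an instance of Pufferfish privacy \cite{KM}; see also \cite{GK}. For Markov chains, \cite{SWC} calibrates noise for a given query, and \cite{CGSSY} optimizes the noise needed to publish a binary chain. Neither maximizes the information about the dynamics. The closest antecedent of our dichotomy is \cite{RRG}. On finite alphabets, it gives a null-space criterion for the existence of an informative release that is independent of each data point. Several of our tools are classical. Divergence-free perturbations of a drift preserve its marginals \cite{HHS}, and Lemma~\ref{l:flux} is a form of the forward--backward calculus of \cite{LZ}. Completing the variance of a martingale by independent noise is a standard device in martingale limit theory \cite{HH}. Tuning a channel at a preliminary estimate is usual in efficient private estimation \cite{DR,St}.

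Section~\ref{s:frame} sets out the model and the privacy constraint. Section~\ref{s:main} describes the mechanisms and states the results, whose scope is discussed in Section~\ref{s:concl}. Appendix~\ref{s:prel} collects the tools. Appendices~\ref{s:pmain} and~\ref{s:pprel} prove the main and the preliminary results.

\section{Mathematical framework}\label{s:frame}

\subsection{Setting and assumptions}

Let $X^1,\dots,X^N$ be independent copies of the solution of \eqref{eq:sde} in $\R^d$, where $W$ is a $d$-dimensional Brownian motion, $T$ is fixed and $\theta\in\Theta=[0,1]$. Put $\Delta=T/n$ and $\X=(X_{t_0},\dots,X_{t_n})$. We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives, and $\dot b=\partial_\theta b$.

\begin{ass}[Coefficients]
The functions $b$ and $\sigma$ belong to $C_b^\infty$, and $a=\sigma\sigma^\top$ is uniformly positive definite.
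\end{ass}

\begin{ass}[Initial law]\label{a:init}
The variable $X_0$ is integrable and has a known positive density $p_0$ with $\nabla\log p_0\in C_b^\infty$.
\end{ass}

\begin{ass}[Identifiability]\label{a:id}
The map $\theta\mapsto b(\theta,\cdot)$ is injective, and $\dot b(\theta,\cdot)\not\equiv0$ for every $\theta$.
\end{ass}

These assumptions hold throughout. Under $\P_\theta$, the generator of $X$ is $L$ and the density of $X_t$ is $p_t=p_t^\theta$. We omit $\theta$ when it is fixed, and $\|\cdot\|$ denotes the norm of $L^2(\P_\theta)$. For a vector field $w(t,x)$ set
\begin{equation}\label{eq:M}
M^w_{s,t}=\int_s^t(\sigma^{-1}w)(u,X_u)\cdot dW_u,\qquad
M^w_j=M^w_{t_{j-1},t_j},\qquad r^w=\frac{\dv(pw)}{p}.
\end{equation}
Angle brackets denote the quadratic variation over the same interval. With $v=\sigma^{-1}\dot b$, the scores of the continuous and of the discrete record are
\[
S=\int_0^Tv(X_t)\cdot dW_t,\qquad S_n=\E[S\mid\X].
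\]
The information without privacy is $\Sigma_0=\E S^2$. Comparing $S$ with its Euler approximation, which is a function of $\X$, gives
\begin{equation}\label{eq:euler}
\|S-S_n\|\le C\sqrt\Delta.
\end{equation}

\subsection{Problem formulation}

\subsubsection{Effective privacy as a constraint}

A \emph{channel} is a Markov kernel $Q$ that maps $\X$ to a release $Z$ in a Polish space. The variable $Z$ stands for everything that the individual publishes.

\begin{df}
The effective level $\ell_\theta(Q)$ is the smallest $\alpha\in[0,\infty]$ such that, for all $j\le n$ and all Borel sets $A$,
\[
\operatorname{ess\,sup}\P_\theta(Z\in A\mid\xi_j)\le e^{\alpha}\operatorname{ess\,inf}\P_\theta(Z\in A\mid\xi_j).
\]
\end{df}

This is the notion of \cite[Section 2.2.3]{AGH}. It depends on $\theta$ because the other observations are averaged out. The Fisher information of the release, and its supremum under the constraint, are
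\[
I_\theta(Q)=\big\|\E_\theta[S_n\mid Z]\big\|^2,\qquad
I_n^*(\theta,\alpha)=\sup\{I_\theta(Q):\ell_\theta(Q)\le\alpha\}.
\]
For a real release we put $m(\theta)=\E_\theta Z$. Then $m'(\theta)=\E_\theta[ZS_n]$, so that
\begin{equation}\label{eq:CR}
I_\theta(Q)\ge m'(\theta)^2/\Var_\theta Z.
\end{equation}

\subsubsection{Memory of the data holder}

A channel is \emph{memoryless} if $Z=(Z_1,\dots,Z_n)$ and, given $\X$ and the earlier releases, $Z_j$ is drawn from a kernel $Q_j(\cdot\mid\xi_j,Z_1,\dots,Z_{j-1})$. The data holder may consult what is public, but keeps nothing private except the current pair. This class contains the mechanisms of \cite{AGH} and their versions that are interactive in time.

An $\alpha$-LDP channel on the whole record satisfies $Q(A\mid\bm x)\le e^\alpha Q(A\mid\bm x')$ for all $A,\bm x,\bm x'$. It has $\ell_\theta(Q)\le\alpha$ for every $\theta$.

\section{Statistical procedure and main results}\label{s:main}

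We call $\theta$ a \emph{gradient point} if $a^{-1}\dot b(\theta,\cdot)=\nabla G$ for some function $G$, and a \emph{rotational point} otherwise. At a gradient point we set
\[
\kappa(\theta)=\E|G(X_0)-\E G(X_0)|+\E|G(X_T)-\E G(X_T)|+\int_0^T\E|LG(X_t)-\E LG(X_t)|\,dt.
\]
At a rotational point we use the distances to gradient fields,
\[
\rho_q(t)=\rho_q(\theta,t)=\inf_{\phi\in C_c^\infty(\R^d)}
\Big(\int|v-\sigma^\top\nabla\phi|^q\,p_t\,dx\Big)^{1/q},\qquad q=1,2.
\]
They are positive by Lemma~\ref{l:dual}.

\subsection{Privatization mechanisms}\label{s:mech}

Our channels are tuned at a working value $\vartheta\in\Theta$. The data holder joins consecutive observations by independent diffusion bridges simulated under $\P_\vartheta$, and computes the integrals \eqref{eq:M}, with parameter $\vartheta$, along the completed path. This is a randomization of $\X$. Under $\P_\vartheta$ the completed path has the law of $X$, and we keep the letter $X$ for it.

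Let $\vartheta$ be rotational. For each $j$ we take a smooth field $J_j$ such that
\begin{equation}\label{eq:J}
\dv J_j=0,\qquad|\sigma^{-1}J_j|\le p_t\quad\text{for }t\in[t_{j-1},t_j].
\end{equation}
Lemma~\ref{l:dual} provides such fields with $\int J_j\cdot a^{-1}\dot b\,dx$ within $O(\delta)$ of $\rho_1(t_{j-1})$, where $\delta$ is a tuning parameter. Put $M_j=M_j^{J_j/p}$, so that $\langle M_j\rangle\le\Delta$. With independent standard Gaussian variables $\zeta_j$, define
\[
Y_j=\Delta^{-1/2}\Big(M_j+\sqrt{\Delta-\langle M_j\rangle}\;\zeta_j\Big).
\]

\begin{prop}[Decoupling]\label{p:dec}
Under $\P_\vartheta$, the variables $Y_1,\dots,Y_n$ are independent standard Gaussian. For every $j$, the family $(Y_l)_{l\ne j}$ is independent of $(\xi_j,Y_j)$.
\end{prop}

Write $[x]_K$ for the projection of $x$ on $[-K,K]$. Given a statistic $U$ and $\gamma>0$, the \emph{one-bit channel} releases $Z\in\{-1,1\}$ with conditional mean $[\gamma U]_{1/2}$. At rotational points we use it with
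\begin{equation}\label{eq:Urot}
U=\sqrt\Delta\sum_{j=1}^n\sgn Y_j.
\end{equation}
When $n\alpha^2\to\infty$, a better constant is given by the \emph{Laplace channel}
\begin{equation}\label{eq:lap}
Z=[U_K]_K+\mathcal E/K,\qquad U_K=\sqrt\Delta\sum_{j=1}^n\rho_1(t_{j-1})[Y_j]_K,
\end{equation}
where $\mathcal E$ is an independent standard Laplace variable. At gradient points we use the one-bit channel with
\begin{equation}\label{eq:Ugrad}
U=H(0,X_0)+\sum_{j=1}^n[M_j^w]_{\Delta^{1/4}},
\end{equation}
where $H$ and $w$ are constructed in Appendix~\ref{s:pgrad}. In each case the data holder needs only the current pair and one running sum.

\subsection{Main results: maximal Fisher information}

We begin with the memoryless class. No restriction is placed on the sum of the individual budgets.

\begin{thm}[Memoryless channels]\label{t:mem}
For all $d,n,\theta,\alpha$, every memoryless channel with $\ell_\theta(Q)\le\alpha$ satisfies
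\[
I_\theta(Q)\le\tanh^2(\alpha/2)\Big(\sqrt{\Sigma_0}+3\int_0^T\|r^{\dot b}(t,X_t)\|\,dt\Big)^2.
\]
\end{thm}

The integral is finite by Lemma~\ref{l:dens}. At gradient points, the order $\alpha^2$ cannot be exceeded even with memory.

\begin{thm}[Gradient points]\label{t:grad}
Let $\theta$ be a gradient point. Then $I_n^*(\theta,\alpha)\le\frac14(e^\alpha-1)^2\kappa(\theta)^2$ for all $n$ and $\alpha$, and
\[
I_n^*(\theta,\alpha)\sim\tfrac14\alpha^2\kappa(\theta)^2\qquad\text{as }n\to\infty,\ \alpha\to0.
\]
Moreover $\kappa(\theta)>\E|S|$.
\end{thm}

If $X$ is stationary, the gain $\kappa^2/(\E|S|)^2$ over \eqref{eq:ldp} is at least $T(\E|LG(X_0)|)^2/\E|v(X_0)|^2$. At rotational points the order itself changes.

\begin{thm}[Rotational points]\label{t:rot}
Let $\theta$ be a rotational point.
\begin{enumerate}
\item[(i)] There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and $0<\alpha\le1$,
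\[
c\min(1,n\alpha^2)\le I_n^*(\theta,\alpha)\le C\min(1,n\alpha^2).
\]
\item[(ii)] If $n\to\infty$ and $n\alpha^2\to0$, then
\[
I_n^*(\theta,\alpha)\sim\frac{n\alpha^2}{2\pi T}\Big(\int_0^T\rho_1(t)\,dt\Big)^2.
\]
\item[(iii)] If $\alpha\to0$ and $n\alpha^2\to\infty$, then
\[
\int_0^T\rho_1(t)^2dt\le\liminf I_n^*(\theta,\alpha)\le\limsup I_n^*(\theta,\alpha)\le\int_0^T\rho_2(t)^2dt.
\]
The ratio of the upper limit to the left-hand side tends to one as $T\to0$.
\end{enumerate}
\end{thm}

\subsection{Main results: asymptotic normality}

We now let $N,n\to\infty$ and $\alpha\to0$ in one of three regimes. Each has a rate factor $\lambda$ and a target information $V$.
\begin{itemize}
\item[(G)] All points of $\Theta$ are gradient points. Then $\lambda=\alpha$ and $V=\alpha^2\kappa^2/4$.
\item[(R1)] All points are rotational and $n\alpha^2\to0$. Then $\lambda=\alpha\sqrt n$ and $V=n\alpha^2(\int_0^T\rho_1)^2/(2\pi T)$.
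\item[(R2)] All points are rotational and $n\alpha^2\to\infty$. Then $\lambda=1$ and $V=\int_0^T\rho_1^2$.
\end{itemize}
If $b$ is affine in $\theta$, all points are automatically of the same type.

In a \emph{sequential procedure}, each individual reports once, through a channel $Q^i$ chosen from the releases of the previous individuals. We call the procedure $(\alpha,\epsilon)$-private if
\[
\P_\theta\big(\ell_\theta(Q^i)>\alpha\text{ for some }i\big)\le\epsilon\qquad\text{for all }\theta\in\Theta.
\]
The choice of $Q^i$ is independent of $X^i$, and later releases depend on $X^i$ only through $Z^i$. Hence the complete transcript $\bm Z$ satisfies
$\P_\theta(\bm Z\in A\mid\xi^i_j=x)\le e^\alpha\,\P_\theta(\bm Z\in A\mid\xi^i_j=x')+\epsilon$ for almost all $x,x'$.

\begin{thm}[Estimation]\label{t:est}
\begin{enumerate}
\item[(i)] Assume (G), (R1) or (R2), and $N\alpha^2\ge(\log N)^4$. For every $\eta>0$ there are $c>0$ and a sequential procedure, eventually $(\alpha,e^{-c\log^2N})$-private, with public statistics $\hat\theta$ and $\hat V$ such that, for every true value $\theta^\star\in(0,1)$,
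\[
\sqrt{N\hat V}\,(\hat\theta-\theta^\star)\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad
\P_{\theta^\star}\big(\hat V\ge(1-\eta)V(\theta^\star)\big)\to1.
\]
\item[(ii)] For every $(\alpha,\epsilon)$-private sequential procedure, every estimator $\tilde\theta$ and every interval $\mathcal J\subset\Theta$,
\[
\sup_{\theta\in\mathcal J}\E_\theta(\tilde\theta-\theta)^2\ge
\Big(N\sup_{\theta\in\mathcal J}\big\{I_n^*(\theta,\alpha)+\epsilon\Sigma_0(\theta)\big\}+4\pi^2|\mathcal J|^{-2}\Big)^{-1}.
\]
\end{enumerate}
\end{thm}

The upper bounds on $I_n^*$ are locally uniform in $\theta$, as their proofs show. The rate $\lambda\sqrt N$ is therefore optimal in all three regimes. In (G) and (R1), the asymptotic variance also matches the local minimax bound, up to the arbitrary factor $1-\eta$. No condition such as $N\Delta\to0$ is needed.

\subsection{Particular case: a planar rotation}

Take $d=2$, $\sigma=\mathrm{Id}$, $x^\perp=(-x_2,x_1)$ and, for a fixed $s>0$,
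\[
b(\theta,x)=\frac{-x+\theta x^\perp}{\sqrt{s^2+|x|^2}},\qquad
p_0(x)\propto\exp\big(-2\sqrt{s^2+|x|^2}\big).
\]
The process is stationary for every $\theta$, and $r^{\dot b}=0$. Integration over circles shows that $v$ and $v/|v|$ are orthogonal to gradients in $L^2(p_0)$. Hence $\rho_1=\E|v(X_0)|$ and $T\rho_2^2=\Sigma_0$.

By Theorem~\ref{t:mem}, a memoryless channel retains at most the fraction $\tanh^2(\alpha/2)$ of $\Sigma_0$. By Theorem~\ref{t:rot}, when $n^{-1/2}\ll\alpha\ll1$, a running sum retains any fraction below $(\E|v(X_0)|)^2/\E|v(X_0)|^2$. This ratio tends to one as $s\to0$. A vanishing effective level is thus compatible with an efficiency arbitrarily close to one.

\section{Concluding remarks}\label{s:concl}

The table summarizes the results for $n\to\infty$ and $\alpha\to0$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
&\textit{Gradient}&\textit{Rotational, $n\alpha^2\to0$}&\textit{Rotational, $n\alpha^2\to\infty$}\\
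\hline\hline
LDP on the record&$O(\alpha^2)$&$O(\alpha^2)$&$O(\alpha^2)$\\
Memoryless channels&$O(\alpha^2)$&$O(\alpha^2)$&$O(\alpha^2)$\\
All channels&$\alpha^2\kappa^2/4$&$\frac{n\alpha^2}{2\pi T}(\int\rho_1)^2$&between $\int\rho_1^2$ and $\int\rho_2^2$\\
\hline
Optimal rate&$\alpha\sqrt N$&$\alpha\sqrt{Nn}$&$\sqrt N$\\
\hline
\end{tabular}
\end{center}

Proposition~\ref{p:dec} also shows that the bound $\sum_j\alpha_j$ can be too large by a factor $n$. Publish each $\sgn Y_j$ by randomized response at level $\alpha$. This channel is memoryless and its budgets add up to $n\alpha$, but its effective level at $\vartheta$ is at most $\alpha$. By \eqref{eq:CR} applied to $\sum_jZ_j$, together with \eqref{eq:euler} and \eqref{eq:cov}, its information is of order $\alpha^2$. So the order in Theorem~\ref{t:mem} is attained.

Three limitations should be noted. First, effective privacy protects one pair of consecutive observations at a time. It does not cover joint secrets such as $(X_0,X_T)$, or adversaries who already know part of the path, and it relies on the model for $X$. Without the model, the one-bit and Laplace channels are still $\log3$-LDP and $2K^2$-LDP on the whole record.

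Second, at rotational points our channels have level $\alpha$ only for $\theta$ near the working value. This is the reason for the failure probability in Theorem~\ref{t:est}. We have not determined what a single channel can achieve if it must have level $\alpha$ on all of $\Theta$.

Third, when $n\alpha^2\to\infty$, we identify the order of the information but only bracket its constant.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Preliminary results}\label{s:prel}

Constants $c,C$ do not depend on $N,n,\alpha,\gamma,j$. They may depend on the tuning objects $\eta,\delta,K,H,\phi$ once these are fixed, except in terms written $O(\delta)$ or $O(1/K)$. The bounds of this section are uniform in $\theta$ and $\vartheta$. We put $\F_t^-=\sigma(X_u,u\le t)$ and $\F_t^+=\sigma(X_u,u\ge t)$.

\subsection{Conditioning on the future}

\begin{lemma}\label{l:dens}
We have $cp_0\le p_t\le Cp_0$. The functions $\partial_t\log p$ and $\nabla\log p$ belong to $C_b^\infty([0,T]\times\R^d)$.
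\end{lemma}

\begin{lemma}\label{l:flux}
Let $w\in C_b^\infty$, $s<t$, $M=M^w_{s,t}$ and $R=\int_s^tr^w(u,X_u)\,du$. For every real $\mu$,
\begin{equation}\label{eq:flux}
\E\big[\exp\big(\mu M-\tfrac12\mu^2\langle M\rangle+\mu R\big)\bigm|\F_t^+\big]=1.
\end{equation}
Consequently $\E[M\mid X_t]=-\E[R\mid X_t]$. For $\mathcal H=\F_s^-$ or $\mathcal H=\F_t^+$, and $q\ge1$,
\[
\E[e^{\mu M}\mid\mathcal H]\le e^{C(|\mu|+\mu^2)(t-s)},\qquad
\E[|M|^q\mid\mathcal H]\le C_q(t-s)^{q/2}.
\]
\end{lemma}

\begin{lemma}\label{l:par}
We have $|\log p_t^\theta-\log p_t^\vartheta|\le C|\theta-\vartheta|$. For every bounded $\Phi=\Phi(\X)$,
\[
\big|\E_\theta[\Phi\mid\xi_j]-\E_\vartheta[\Phi\mid\xi_j]\big|\le C|\theta-\vartheta|\;\E_\vartheta[\Phi^2\mid\xi_j]^{1/2}.
\]
The first two derivatives of $\theta\mapsto\E_\theta\Phi$ are bounded on $\Theta$ by $C\,\E_\vartheta[\Phi^2]^{1/2}$.
\end{lemma}

\subsection{Technical results}

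The next lemma contains all that the upper bounds use about privacy.

\begin{lemma}\label{l:priv}
Let $\ell_\theta(Q)\le\alpha$ and $\tau=\tanh(\alpha/2)$.
\begin{enumerate}
\item[(i)] If $B$ is a centered integrable function of the path on one interval $[t_{j-1},t_j]$, then
\[
\big|\E\big[\E[B\mid\X]\bigm|Z\big]\big|\le\tfrac12(e^\alpha-1)\,\E|B|.
\]
\item[(ii)] If $\Phi(\xi_j,Z)$ is integrable and $\E\Phi(\xi_j,z)=0$ for almost every fixed $z$, then
$|\E\Phi(\xi_j,Z)|\le\tau\,\E|\Phi(\xi_j,Z)|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:dual}
The functions $\rho_1,\rho_2$ are Lipschitz in $(\theta,t)$, and positive at rotational points. Moreover,
\begin{equation}\label{eq:glue}
\inf_{\phi\in C_c^\infty([0,T]\times\R^d)}\int_0^T\E|v-\sigma^\top\nabla\phi|^q(t,X_t)\,dt=\int_0^T\rho_q(t)^q\,dt.
\end{equation}
For $\Delta\le\delta\le1$ there are fields $J_j$ satisfying \eqref{eq:J} with $\int J_j\cdot a^{-1}\dot b\,dx=\rho_1(t_{j-1})+O(\delta)$. For fixed $\delta$, the fields $J_j/p$ are bounded in $C_b^\infty$, uniformly in $j$ and $n$.
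\end{lemma}

\begin{lemma}\label{l:bit}
If $\E_\vartheta[U^4\mid\xi_j]\le C$ for all $j$, the one-bit channel satisfies
\[
m'(\vartheta)=\gamma\big(\E_\vartheta[US]+O(\gamma+\sqrt\Delta)\big),\qquad|m''|\le C\gamma,\qquad
\ell_\theta(Q)\le\ell_\vartheta(Q)+C\gamma|\theta-\vartheta|.
\]
\end{lemma}

\section{Proof of main results}\label{s:pmain}

\subsection{Memoryless channels}

\begin{proof}[Proof of Theorem~\ref{t:mem}]
By the Markov property, $S_n=\sum_js_j$ with $s_j=\E[M_j^{\dot b}\mid\xi_j]$. Put $f_j=\E[s_j\mid X_{t_j}]$ and $k_j=s_j-f_j$. Then
\begin{equation}\label{eq:cent}
\E[s_j\mid X_{t_{j-1}}]=0,\qquad\E[k_j\mid X_{t_j}]=0,\qquad\sum_j\|s_j\|^2\le\Sigma_0.
\end{equation}
Lemma~\ref{l:flux} gives $\Gamma:=\sum_j\|f_j\|\le\int_0^T\|r^{\dot b}(t,X_t)\|\,dt$.

Let $\mathcal G_j=\sigma(X_{t_j},Z_1,\dots,Z_j)$. Define $A_0=0$, $A_j=\E[k_1+\dots+k_j\mid\mathcal G_j]$ and $D_j=A_j-A_{j-1}$. Since the channel is memoryless, $(X_{t_j},Z_j)$ is independent of the earlier observations given $\mathcal G_{j-1}$. Hence $A_j=\E[A_{j-1}+k_j\mid\mathcal G_j]$, which gives $\E[A_jD_j]=\E[A_jk_j]$. We also have $\E[s_j\mid\mathcal G_{j-1}]=0$. It follows that
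\[
\|A_j\|^2-\|A_{j-1}\|^2=2\E[A_jD_j]-\|D_j\|^2=2\E\Phi_j-\|D_j\|^2,
\]
where
\[
\Phi_j=A_jk_j-A_{j-1}s_j=s_jD_j-f_jA_j.
\]
The variable $\Phi_j$ is a function of $(\xi_j,Z)$. If $Z$ is replaced by a fixed $z$, then $A_j$ becomes a function of $X_{t_j}$ and $A_{j-1}$ a function of $X_{t_{j-1}}$. The first expression for $\Phi_j$ then has mean zero by \eqref{eq:cent}. We may thus apply Lemma~\ref{l:priv}(ii), and bound $\E|\Phi_j|$ through the second expression:
\begin{align*}
\|A_j\|^2-\|A_{j-1}\|^2&\le2\tau\|s_j\|\|D_j\|-\|D_j\|^2+2\tau\|f_j\|\|A_j\|\\
&\le\tau^2\|s_j\|^2+2\tau\|f_j\|\|A_j\|.
\end{align*}
After summation, $A^*=\max_j\|A_j\|$ satisfies $(A^*)^2\le\tau^2\Sigma_0+2\tau\Gamma A^*$. Therefore $A^*\le\tau(\sqrt{\Sigma_0}+2\Gamma)$.

Lemma~\ref{l:priv}(ii) applied to $f_j\,\E[f_j\mid Z]$ gives $\|\E[f_j\mid Z]\|\le\tau\|f_j\|$. The theorem follows from $\E[S_n\mid Z]=\E[A_n\mid Z]+\sum_j\E[f_j\mid Z]$.
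\end{proof}

\subsection{Gradient points}\label{s:pgrad}

\begin{proof}[Proof of Theorem~\ref{t:grad}]
\textbf{Step 1: upper bound.} Since $v=\sigma^\top\nabla G$, It\^o's formula gives
\[
S=G(X_T)-G(X_0)-\int_0^TLG(X_t)\,dt=\int g(t,X_t)\,\nu(dt).
\]
Here $\nu$ is Lebesgue measure on $[0,T]$ plus unit masses at $0$ and $T$. The function $g(t,\cdot)$ is $-G$ for $t=0$, $G$ for $t=T$, and $-LG$ otherwise, each centered under $p_t$. The centering is allowed because $\E S=0$. Thus $\kappa=\int\E|g(t,X_t)|\,\nu(dt)$, which is finite because $G$ is Lipschitz and $LG$ is bounded. Split the integral along the grid and apply Lemma~\ref{l:priv}(i) to each piece. This gives $|\E[S_n\mid Z]|\le\frac12(e^\alpha-1)\kappa$.

The triangle inequality gives $\E|S|\le\kappa$. Equality would force $g(0,X_0)g(T,X_T)\ge0$ almost surely. This is impossible, since $G$ is not constant and $(X_0,X_T)$ has full support.

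\textbf{Step 2: a statistic with prescribed conditional means.} Fix $\eta\in(0,1)$. The signed measure $g\,p_t\,dx\,\nu(dt)$ has total variation $\kappa$. So there is $f\in C_c^\infty([0,T]\times\R^d)$ with $|f|\le1$ and $\int\E[(fg)(t,X_t)]\,d\nu>(1-\eta)\kappa$. Take $\chi\in C_c^\infty(\R^d)$ with values in $[0,1]$ and equal to one on a large ball. Set
\[
H(t,x)=\chi(x)\big(f(t,x)-e(t)\big),\qquad e(t)=\frac{\int\chi f(t,\cdot)p_t\,dx}{\int\chi p_t\,dx}\in[-1,1].
\]
The function $H(t,\cdot)$ is centered under $p_t$ and takes its values in $[-1-e(t),1-e(t)]$. Since $g$ is centered, for a large enough ball we have
\begin{equation}\label{eq:H}
\int\E[(Hg)(t,X_t)]\,\nu(dt)>(1-\eta)\kappa.
\end{equation}

The smooth function $pH$ has compact support and zero integral in $x$. By the Poincar\'e lemma with compact supports, $pH=\dv\Psi$ for some $\Psi\in C_c^\infty([0,T]\times\R^d;\R^d)$. Define $w$ by
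\[
pw=\tfrac12\dv(a\,pH)-b\,pH-\partial_t\Psi,
\]
where the divergence of a matrix is taken row by row. Then $\dv(pw)=(L^*-\partial_t)(pH)$. We claim that $F_t=H(0,X_0)+M^w_{0,t}$ satisfies
\begin{equation}\label{eq:lift}
\E[F_T\mid X_t]=\E[F_t\mid X_t]=H(t,X_t).
\end{equation}
The first equality is the martingale property. For the second, let $y$ solve $(\partial_u+L)y=0$ on $[0,t]$, with an arbitrary terminal value $y_t\in C_c^\infty$. By It\^o's isometry and integration by parts,
\begin{align*}
\E[F_t\,y_t(X_t)]&=\int p_0H_0y_0\,dx+\int_0^t\!\!\int pw\cdot\nabla y\,dx\,du\\
&=\int p_0H_0y_0\,dx+\int_0^t\!\!\int\partial_u(pHy)\,dx\,du=\int p_tH_ty_t\,dx.
\end{align*}
This proves \eqref{eq:lift}. Together with \eqref{eq:H}, it gives $\E[F_TS]>(1-\eta)\kappa$.

\textbf{Step 3: the channel.} Let $U$ be given by \eqref{eq:Ugrad}, and put $\varepsilon_l=[M_l^w]_{\Delta^{1/4}}-M_l^w$. Then $|\varepsilon_l|\le\Delta^{-3/2}|M_l^w|^7$. By Lemma~\ref{l:flux}, the $L^4$ norm of $\varepsilon_l$ is at most $C\Delta^2$, and this also holds conditionally on $\xi_j$ when $j\ne l$. In particular $\|U-F_T\|\le C\Delta$. From \eqref{eq:lift}, Lemma~\ref{l:flux} and the decomposition
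\[
U=F_{t_{j-1}}+[M_j^w]_{\Delta^{1/4}}+M^w_{t_j,T}+\sum_{l\ne j}\varepsilon_l,
\]
we obtain, with deterministic error bounds,
\[
\E[U\mid\xi_j]=H(t_{j-1},X_{t_{j-1}})+O(\Delta^{1/4}),\qquad\E[U^4\mid\xi_j]\le C.
\]
Use the one-bit channel with $\gamma=(1-\eta)\alpha/2$. Since $|[x]_{1/2}-x|\le2x^2$,
\[
\P(Z=\pm1\mid\xi_j)=\tfrac12\big(1\pm\gamma H(t_{j-1},X_{t_{j-1}})+O(\gamma\Delta^{1/4}+\gamma^2)\big).
\]
The oscillation of $H(t,\cdot)$ is at most $2$, so $\ell_\theta(Q)\le(1-\eta+o(1))\alpha$. By Lemma~\ref{l:bit} and \eqref{eq:CR},
\[
I_\theta(Q)\ge\big((1-\eta)^4+o(1)\big)\,\alpha^2\kappa^2/4.
\]
It remains to let $\eta\to0$.
\end{proof}

\subsection{Rotational points}

\begin{proof}[Proof of Proposition~\ref{p:dec}]
Integrating out $\zeta_l$ gives
\[
\E\big[e^{\mu\sqrt\Delta\,Y_l}\bigm|X\big]=e^{\mu^2\Delta/2}\exp\big(\mu M_l-\tfrac12\mu^2\langle M_l\rangle\big).
\]
The last factor is an exponential martingale, so it has mean one given $\F^-_{t_{l-1}}$. It also has mean one given $\F^+_{t_l}$, by \eqref{eq:flux} and $\dv J_l=0$. Thus $Y_l$ is standard Gaussian and independent of each of these two $\sigma$-fields. This remains true if the other variables $\zeta_k$ are added to them.

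Fix $j$. For $l>j$, it follows that $Y_l$ is independent of $(\xi_j,Y_1,\dots,Y_{l-1})$. For $l<j$, it is independent of $(\xi_j,Y_{l+1},\dots,Y_n)$. In the joint characteristic function we may therefore factor out $Y_n,\dots,Y_{j+1}$ in this order, and then $Y_1,\dots,Y_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rot}]
\textbf{Step 1: upper bounds.} For $\phi\in C_c^\infty([0,T]\times\R^d)$ put $w=\dot b-a\nabla\phi$, so that $\sigma^{-1}w=v-\sigma^\top\nabla\phi$. By It\^o's formula,
\[
S=\sum_jM_j^w+B,\qquad B=\phi(T,X_T)-\phi(0,X_0)-\int_0^T(\partial_t+L)\phi(t,X_t)\,dt.
\]
As in Step 1 of Appendix~\ref{s:pgrad}, $B$ contributes at most $C(e^\alpha-1)$ to $|\E[S_n\mid Z]|$. Freezing the integrand at $t_{j-1}$ gives
\[
\E|M_j^w|=\sqrt{2\Delta/\pi}\;\E|\sigma^{-1}w|(t_{j-1},X_{t_{j-1}})+O(\Delta).
\]
We bound the contribution of $\sum_jM_j^w$ either by Lemma~\ref{l:priv}(i) or by its $L^2$ norm. This yields
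\begin{align*}
\sqrt{I_n^*}&\le\frac{e^\alpha-1}2\Big(\sqrt{\frac2{\pi\Delta}}\int_0^T\E|\sigma^{-1}w|(t,X_t)\,dt+C\Big),\\
\sqrt{I_n^*}&\le\Big(\int_0^T\E|\sigma^{-1}w|^2(t,X_t)\,dt\Big)^{1/2}+C(e^\alpha-1).
\end{align*}
The choice $\phi=0$ gives the upper bound in (i). Taking limits and then using \eqref{eq:glue} gives the upper bounds in (ii) and (iii). For fixed $\phi$, the integrals are continuous in $\theta$ and $C$ is uniform, so these bounds are locally uniform.

Next, if $\|f(Z)\|=1$, the privacy constraint gives $\E[f(Z)^2\mid X_0]\le e^\alpha$. The conditional Cauchy--Schwarz inequality therefore gives
\[
\sqrt{I_n^*}\le e^{\alpha/2}\,\E\Big[\E\big[(M^w_{0,T})^2\bigm|X_0\big]^{1/2}\Big]+C(e^\alpha-1).
\]
For $\phi$ independent of time, the inner expectation equals $T|\sigma^{-1}w|^2(X_0)+O(T^2)$. Optimizing over $\phi$ shows that $\limsup I_n^*\le T\rho_1(0)^2+o(T)$ as $T\to0$. Together with the lower bound proved below, this is the last assertion of (iii).

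\textbf{Step 2: correlation with the score.} Tune the construction at $\vartheta=\theta$. Let $\psi$ be $\sgn$ or $[\,\cdot\,]_K$, and put $\beta_\psi=\E[\zeta_1\psi(\zeta_1)]$. We claim that, uniformly in $j$ and $\theta$, as $n\to\infty$,
\begin{equation}\label{eq:cov}
\E[\psi(Y_j)S]=\sqrt\Delta\,\big(\beta_\psi\,\rho_1(t_{j-1})+O(\delta)+o(1)\big).
\end{equation}
Only the term $M_j^{\dot b}$ of $S$ contributes. Indeed, $Y_j$ is independent of $\F^-_{t_{j-1}}$, and the later terms are martingale increments.

Let $u$ and $v_0$ be the values of $\sigma^{-1}J_j/p$ and $v$ at $(t_{j-1},X_{t_{j-1}})$. Put
\[
\omega=\Delta^{-1/2}(W_{t_j}-W_{t_{j-1}}),\qquad Y^0=u\cdot\omega+\sqrt{1-|u|^2}\,\zeta_j.
\]
The integrands are Lipschitz and $|\sqrt x-\sqrt y|^2\le|x-y|$. Hence $\|Y_j-Y^0\|\le C\Delta^{1/4}$ and $\|\Delta^{-1/2}M_j^{\dot b}-v_0\cdot\omega\|\le C\sqrt\Delta$. Since $Y_j$ is standard Gaussian, we also get $\|\psi(Y_j)-\psi(Y^0)\|\to0$ uniformly. Given $X_{t_{j-1}}$, the pair $(Y^0,v_0\cdot\omega)$ is centered Gaussian, with first variance $1$ and covariance $u\cdot v_0$. Thus
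\[
\E[\psi(Y^0)\,v_0\cdot\omega]=\beta_\psi\E[u\cdot v_0]=\beta_\psi\int J_j\cdot a^{-1}\dot b\,dx,
\]
and \eqref{eq:cov} follows from Lemma~\ref{l:dual}.

\textbf{Step 3: the one-bit channel.} Write the statistic \eqref{eq:Urot} as $U=\sqrt\Delta\sgn Y_j+U'$. By Proposition~\ref{p:dec}, $U'$ is a symmetric Rademacher sum independent of $(\xi_j,Y_j)$. In particular $\E[U^4\mid\xi_j]\le C$. The function $y\mapsto\E[\gamma(y+U')]_{1/2}$ is odd and $\gamma$-Lipschitz, so $|\E[Z\mid\xi_j]|\le\gamma\sqrt\Delta$. For $\gamma\sqrt\Delta<1$, this bound, Lemma~\ref{l:bit} and \eqref{eq:cov} give
\begin{equation}\label{eq:bitrot}
\ell_\vartheta(Q)\le2\operatorname{artanh}(\gamma\sqrt\Delta),\qquad
m'(\vartheta)=\gamma\Big(\sqrt{\tfrac2\pi}\int_0^T\rho_1\,dt+O(\delta)+O(\gamma)+o(1)\Big).
\end{equation}
For (i), fix $\delta$ and $\gamma_0$ small and take $\gamma=\min\{\gamma_0,\Delta^{-1/2}\tanh(\alpha/2)\}$. For (ii), take $\gamma=\Delta^{-1/2}\tanh((1-\eta)\alpha/2)$, which tends to zero, and afterwards let $\delta,\eta\to0$. In both cases \eqref{eq:CR} and $\Var Z\le1$ give the lower bound.

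\textbf{Step 4: the Laplace channel.} Changing $Y_j$ changes $U_K$ by at most $2K\|v\|_\infty\sqrt\Delta$. By Proposition~\ref{p:dec}, the law of the other summands given $(\xi_j,Y_j)$ is fixed. The logarithm of the density of $\mathcal E/K$ is $K$-Lipschitz. Therefore
\[
\ell_\vartheta(Q)\le2K^2\|v\|_\infty\sqrt\Delta,
\]
which is $o(\alpha)$ when $n\alpha^2\to\infty$. The summands of $U_K$ are independent and centered. So $\E U_K^4$ is bounded independently of $K$ and $\delta$, and $\|[U_K]_K-U_K\|\le\|U_K^2\|/K=O(1/K)$. Also $\beta_\psi=1+O(1/K)$ for $\psi=[\,\cdot\,]_K$. By \eqref{eq:euler} and \eqref{eq:cov},
\[
m'(\vartheta)=\int_0^T\rho_1^2\,dt+O(\delta)+O(1/K)+o(1),\qquad
\Var Z\le\int_0^T\rho_1^2\,dt+2K^{-2}+o(1).
\]
Apply \eqref{eq:CR}, then let $K\to\infty$ and $\delta\to0$. This proves (iii).
\end{proof}

\subsection{Asymptotic normality and the minimax bound}

\begin{proof}[Proof of Theorem~\ref{t:est}]
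\textbf{Step 1: the final channel.} In each regime, consider the channel used above for the lower bound, tuned at $\vartheta$. For suitable fixed tuning parameters, there is $c_1>0$ such that, eventually and for all $\vartheta\in\Theta$,
\begin{gather}
m'(\vartheta)\ge c\lambda,\qquad|m''|\le C\lambda,\qquad
m'(\vartheta)^2/\Var_\vartheta Z\ge(1-\eta/2)V(\vartheta),\label{eq:fin1}\\
\ell_\theta(Q)\le\alpha\qquad\text{whenever }|\theta-\vartheta|\le c_1\alpha/\lambda.\label{eq:fin2}
\end{gather}
For the one-bit channels this follows from the previous proofs and Lemma~\ref{l:bit}, because $\gamma\asymp\lambda$ and $\ell_\vartheta(Q)/\alpha$ stays below a constant smaller than one. For the Laplace channel, $|\E[Z\mid\X]|\le K$, and $Q(A\mid\X)$ varies by a factor at most $e^{2K^2}$. Lemma~\ref{l:par}, used also with $\theta$ and $\vartheta$ exchanged, then gives $|m''|\le C$ and $\ell_\theta(Q)\le\ell_\vartheta(Q)+C|\theta-\vartheta|$.

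In (R1) and (R2), uniformity in $\vartheta$ comes from Lemma~\ref{l:dual} and \eqref{eq:cov}. In (G), both sides of \eqref{eq:H} are continuous in $\vartheta$ for fixed $(f,\chi)$, by dominated convergence. Finitely many pairs $(f,\chi)$ therefore suffice on $\Theta$, and Lemma~\ref{l:dens} bounds the corresponding fields $w$ uniformly.

\textbf{Step 2: a pilot estimator.} Consider the Lipschitz functions $f(X_{s_1},\dots,X_{s_l})$ that are bounded by one. By Assumption~\ref{a:id}, their expectations separate the points of $\Theta$. At each $\theta$, one of them has a nonzero derivative $\E_\theta[fS]$. Cover first the diagonal of $\Theta^2$ and then the remaining compact set. We obtain $f_1,\dots,f_k$ whose vector of expectations $\bm\mu$ satisfies $|\bm\mu(\theta)-\bm\mu(\theta')|\ge c|\theta-\theta'|$. Rounding the dates to the grid changes $\bm\mu'$ by $O(\sqrt\Delta)$. So the inequality persists for large $n$, with a smaller $c$.

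Let $N_0=\lfloor N/\log^2N\rfloor$. Each of the first $N_0$ individuals releases $k$ conditionally independent signs with means $\tanh(\alpha/(2k))f_l$, $l\le k$. This channel is $\alpha$-LDP on the whole record. By Hoeffding's inequality, the minimum distance estimator $\vartheta_0$ satisfies
\[
\P_\theta(|\vartheta_0-\theta|>x)\le2k\exp(-cN_0\alpha^2x^2).
\]
Note that $N_0\alpha^2\ge\frac12\log^2N$ eventually. In regime (G) we put $\vartheta=\vartheta_0$ and go to Step 4.

\textbf{Step 3: halving the error.} In the rotational regimes, $\lambda=\min(1,\alpha\sqrt n)$ eventually. Consider the one-bit channel with statistic \eqref{eq:Urot}. By \eqref{eq:bitrot} and Lemma~\ref{l:bit}, there are $\gamma_0,h_0>0$ such that, for $\gamma\le\gamma_0$, we have $m'\ge c\gamma$ within distance $h_0$ of the working value.

Put $h_l=2^{-l}h_0$, and let $l^*$ be the first index with $h_{l^*}\le c_1\alpha/\lambda$. Then $l^*=O(\log N)$. For each $l<l^*$, a new group of $N_0$ individuals uses this channel, tuned at $\vartheta_l$, with
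\[
\gamma_l=c_2\alpha/h_l\le c_2\lambda/c_1.
\]
For $c_2$ small enough, $\gamma_l\le\gamma_0$. Moreover, on the event $|\vartheta_l-\theta|\le h_l$,
\[
\ell_\theta(Q)\le2\operatorname{artanh}(\gamma_l\sqrt\Delta)+C\gamma_lh_l\le\alpha.
\]
Let $\bar Z$ be the mean release of the group. Let $\vartheta_{l+1}$ minimize $|m-\bar Z|$ on $\Theta\cap[\vartheta_l-h_0,\vartheta_l+h_0]$. On the same event, $|\vartheta_{l+1}-\theta|\le|\bar Z-m(\theta)|/(c\gamma_l)$. By Hoeffding's inequality, this exceeds $h_{l+1}$ with conditional probability at most $2e^{-cN_0\alpha^2}$. Put $\vartheta=\vartheta_{l^*}$.

\textbf{Step 4: conclusion of (i).} So far $O(N/\log N)$ individuals have reported. All working values range over finite sets, so no measurability issue arises. The remaining individuals use the final channel tuned at $\vartheta$. Outside an event of probability at most $C(\log N)e^{-c\log^2N}$, uniformly in $\theta$, all earlier channels have level at most $\alpha$ and $|\vartheta-\theta|\le c_1\alpha/\lambda$. With \eqref{eq:fin2}, this proves the privacy claim.

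We have $\vartheta\to\theta^\star$ in probability. In (G) this follows from Step 2, and otherwise from $\alpha/\lambda\to0$. By \eqref{eq:fin1}, $m'\ge c\lambda/2$ on a neighbourhood of $\vartheta$ in $\Theta$ of fixed radius. Let $\hat\theta$ minimize $|m-\bar Z|$ there, where $\bar Z$ is now the mean release of the last group. Put $\hat V=m'(\vartheta)^2/\Var_\vartheta Z$.

The releases have bounded third moments and variances bounded below. By Lemma~\ref{l:par}, $\Var_{\theta^\star}Z/\Var_\vartheta Z\to1$ in probability. The Berry--Esseen theorem, applied conditionally on $\vartheta$, gives
\[
\sqrt{N/\Var_\vartheta Z}\;\big(\bar Z-m(\theta^\star)\big)\xrightarrow{\mathcal L}\mathcal N(0,1).
\]
Since $N\lambda^2\to\infty$, the estimator is consistent, and $m(\hat\theta)=\bar Z$ with probability tending to one. By \eqref{eq:fin1} and the mean value theorem,
\[
\bar Z-m(\theta^\star)=m'(\vartheta)(1+o_\P(1))(\hat\theta-\theta^\star).
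\]
This proves the limit law. The bound on $\hat V$ follows from \eqref{eq:fin1} and the continuity of $\kappa$ and $\rho_1$.

\textbf{Step 5: proof of (ii).} We may assume that $\tilde\theta$ takes its values in $\Theta$. Then $\partial_\theta\E_\theta\tilde\theta=\E_\theta[\tilde\theta\,\bm S]$, where the score of the transcript is
\[
\bm S=\sum_{i=1}^N\E_\theta[S_n^i\mid Z^1,\dots,Z^N]=\sum_{i=1}^N\E_\theta[S_n^i\mid Z^1,\dots,Z^i].
\]
The summands are martingale differences with conditional variances $I_\theta(Q^i)$. Each variance is at most $\Sigma_0$, and at most $I_n^*(\theta,\alpha)$ outside an event of probability $\epsilon$. So $\E_\theta\bm S^2\le N(I_n^*+\epsilon\Sigma_0)$.

The van Trees inequality \cite{GL} bounds the Bayes risk from below by the inverse of the sum of the mean information and the information of the prior. A squared cosine prior on $\mathcal J$ has information $4\pi^2|\mathcal J|^{-2}$, which gives (ii).
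\end{proof}

\section{Proof of preliminary results}\label{s:pprel}

\subsection{Proof of Lemma~\ref{l:dens}}
Write $L^*f=\frac12\operatorname{tr}(a\nabla^2f)+\tilde b\cdot\nabla f+\tilde cf$, with $\tilde b,\tilde c\in C_b^\infty$. Let $\tilde X^x$ be the diffusion with coefficients $(\tilde b,\sigma)$ started at $x$. By the Feynman--Kac formula,
\[
\tilde p_t(x)=\E\Big[p_0(\tilde X_t^x)\exp\int_0^t\tilde c(\tilde X^x_u)\,du\Big]
\]
solves $\partial_t\tilde p=L^*\tilde p$. Assumption~\ref{a:init} gives $|\log p_0(y)-\log p_0(x)|\le C|y-x|$ and $|\partial^kp_0|\le C_kp_0$. The variables $|\tilde X_t^x-x|$ have uniformly bounded exponential moments. The $x$-derivatives of the flow have uniformly bounded moments of every order \cite{Ku}.

Jensen's inequality therefore gives $\tilde p_t\ge cp_0$. Differentiation under the expectation gives $|\partial_x^k\tilde p_t|\le C_kp_0$ for all $k\ge0$, and the equation extends these bounds to time derivatives. Finally, if $y\in C_b^\infty$ solves $(\partial_t+L)y=0$, then $\int y_t\tilde p_t\,dx$ is constant. Hence $\tilde p=p$.\qed

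\subsection{Proof of Lemma~\ref{l:flux}}
By linearity in $w$, it suffices to prove \eqref{eq:flux} for $\mu=1$. By Lemma~\ref{l:dens}, $r^w\in C_b^\infty$. For $f\in C_c^\infty$, let $y\in C_b^\infty$ solve
\[
\partial_uy+Ly+w\cdot\nabla y+r^wy=0\quad\text{on }[s,t],\qquad y_t=f.
\]
Let $\Lambda_u$ be the exponential in \eqref{eq:flux}, computed on $[s,u]$. By It\^o's formula, $\Lambda_uy_u(X_u)$ is a martingale. Hence $\E[\Lambda_tf(X_t)]=\int y_sp_s\,dx$. On the other hand,
\[
\frac d{du}\int y_up_u\,dx=\int y_u\big(\dv(p_uw)-r^wp_u\big)\,dx=0,
\]
where the integrations by parts are justified by Lemma~\ref{l:dens}. Thus $\E[\Lambda_tf(X_t)]=\E f(X_t)$, that is, $\E[\Lambda_t\mid X_t]=1$. Since $\sigma$ is invertible, $\Lambda_t$ is a function of the path on $[s,t]$. The Markov property gives \eqref{eq:flux}.

The exponential bounds follow from \eqref{eq:flux}, from the usual exponential martingale, and from $\langle M\rangle+|R|\le C(t-s)$. Taking $\mu=\pm(t-s)^{-1/2}$ gives the moment bounds. Differentiating \eqref{eq:flux} at $\mu=0$ gives the conditional mean.\qed

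\subsection{Proof of Lemma~\ref{l:par}}
Put $h=\theta-\vartheta$ and $w=(b(\theta,\cdot)-b(\vartheta,\cdot))/h$. This field is bounded in $C_b^\infty$. Under $\P_\vartheta$, the likelihood ratio on $[s,t]$ is
\[
\Lambda_{s,t}=\exp\big(hM^w_{s,t}-\tfrac12h^2\langle M^w_{s,t}\rangle\big).
\]
It satisfies $|\Lambda_{s,t}-1|\le C|h|\exp(2|M^w_{s,t}|)$. By Lemma~\ref{l:flux},
\[
(p_t^\theta/p_t^\vartheta)(X_t)=\E_\vartheta[\Lambda_{0,t}\mid X_t]\le1+C|h|.
\]
The first claim follows by symmetry.

Let $\Lambda=\Lambda_{0,t_{j-1}}\Lambda_{t_j,T}$. Given $\xi_j$, the pieces of the path before $t_{j-1}$, between $t_{j-1}$ and $t_j$, and after $t_j$ are independent. The middle factor of the likelihood ratio therefore cancels in Bayes' formula, and
\[
\E_\theta[\Phi\mid\xi_j]-\E_\vartheta[\Phi\mid\xi_j]
=\frac{\operatorname{Cov}_\vartheta(\Phi,\Lambda\mid\xi_j)}{\E_\vartheta[\Lambda\mid\xi_j]}.
\]
The denominator equals $(p^\theta_{t_{j-1}}/p^\vartheta_{t_{j-1}})(X_{t_{j-1}})\ge c$. Lemma~\ref{l:flux} gives $\E_\vartheta[(\Lambda-1)^2\mid\xi_j]\le Ch^2$. This proves the second claim.

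The last claim follows from $\E_\theta\Phi=\E_\vartheta[\Phi\Lambda_{0,T}]$, because $\theta\mapsto\Lambda_{0,T}$ has two bounded derivatives in $L^2(\P_\vartheta)$.\qed

\subsection{Proof of Lemma~\ref{l:priv}}
Apply the privacy constraint on a countable generating algebra, and extend it by the monotone class theorem. It follows that $(\xi_j,Z)$ has a density $\pi(x,z)$ with respect to the product of its marginals. For almost every $z$, the function $\pi(\cdot,z)$ has mean one and almost surely lies in an interval $[\underline\pi,e^\alpha\underline\pi]$, where $\underline\pi=\underline\pi(z)\in[e^{-\alpha},1]$.

For (i), the Markov property gives $\E[B\mid\X]=g(\xi_j)$, with $g$ centered and $\E|g(\xi_j)|\le\E|B|$. Then
\[
\big|\E[g(\xi_j)\mid Z=z]\big|
=\Big|\E\Big[g(\xi_j)\Big(\pi(\xi_j,z)-\frac{1+e^\alpha}2\,\underline\pi\Big)\Big]\Big|
\le\frac{e^\alpha-1}2\,\E|B|.
\]

For (ii), put $\pi^*(z)=2e^\alpha\underline\pi(z)/(1+e^\alpha)$. Checking the two endpoints of the interval shows that $|\pi-\pi^*|\le\tau\pi$. Under the product of the marginals, $\Phi\pi^*$ has integral zero. Hence $|\int\Phi\pi|=|\int\Phi(\pi-\pi^*)|\le\tau\int|\Phi|\pi$.\qed

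\subsection{Proof of Lemma~\ref{l:dual}}
By Lemmas~\ref{l:dens} and~\ref{l:par}, moving $(\theta,t)$ by $h$ multiplies $p$ by $e^{O(h)}$. It moves $v$ by $O(h)$ uniformly. Since $\rho_q\le\|v\|_\infty$, the functions $\rho_q$ are Lipschitz. For the same reason, a near minimizer at one date is a near minimizer at nearby dates. Gluing finitely many of them by a smooth partition of unity in time, and using convexity, proves \eqref{eq:glue}.

If $\rho_1(t)=0$, then $a^{-1}\dot b$ is a limit of gradients in $L^1_{\mathrm{loc}}$. Its curl vanishes, so it is a gradient on $\R^d$. Thus $\rho_2\ge\rho_1>0$ at rotational points.

Let $t=t_{j-1}$. The Hahn--Banach theorem in $L^1(p_t;\R^d)$ gives a measurable field $u$ with
\[
|u|\le1,\qquad\int u\cdot v\,p_t\,dx=\rho_1(t),\qquad
\int u\cdot\sigma^\top\nabla\phi\;p_t\,dx=0\quad\text{for all }\phi\in C_c^\infty.
\]
The field $J=p_t\sigma u$ has zero divergence in the sense of distributions, and $\int J\cdot a^{-1}\dot b\,dx=\rho_1(t)$. For $|x-y|\le\delta$ and $|s-t|\le\delta$, Lemma~\ref{l:dens} gives $|\sigma^{-1}(x)J(y)|\le(1+C_0\delta)p_s(x)$, where $C_0$ does not depend on $\delta$.

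Let $\varphi_\delta$ be a smooth probability density supported in the ball of radius $\delta$. Then $J_j=(1+C_0\delta)^{-1}\varphi_\delta*J$ satisfies \eqref{eq:J}. Its pairing with the bounded Lipschitz field $a^{-1}\dot b$ is $\rho_1(t)+O(\delta)$. Finally $|\partial^kJ_j|\le C_{k,\delta}\,p_0$, so Lemma~\ref{l:dens} bounds $J_j/p$ in $C_b^\infty$.\qed

\subsection{Proof of Lemma~\ref{l:bit}}
We have $m'(\vartheta)=\E_\vartheta\big[[\gamma U]_{1/2}S_n\big]$ and $\|[\gamma U]_{1/2}-\gamma U\|\le2\gamma^2\|U^2\|$. With \eqref{eq:euler}, this gives the first claim.

The function $\Phi=\E[Z\mid\X]$ satisfies $\E_\vartheta[\Phi^2\mid\xi_j]\le C\gamma^2$. Lemma~\ref{l:par} gives $|m''|\le C\gamma$. It also shows that $\P_\theta(Z=\pm1\mid\xi_j)$ and $\P_\vartheta(Z=\pm1\mid\xi_j)$ differ by at most $C\gamma|\theta-\vartheta|$. These probabilities are at least $1/4$, so the same bound holds for their logarithms, with a larger $C$.\qed

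\end{document}
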